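\documentclass[11pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bk}{\bm{k}}

\begin{document}

\title{A short proof of the Frequency Principle for tensor neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tensor neural networks (TNNs) favor low frequencies during training. A theorem of Huang, Qiu and You expresses this for one hidden layer with tanh activation: on a proportion of small weights that tends to one, every partial derivative of the loss is larger in modulus at a lower frequency than at a higher one. In this work, we give a short, self-contained proof that treats all parameters and all dimensions at once. One logarithmic differentiation reduces the theorem to the claim that a cosine is rarely small, and this claim follows by averaging over a shift. The proof accounts for the dependence of the phases on the weights and needs only one nonzero bias in each rank-one term. It also shows that, for weights of size at most $\delta$, the exceptional proportion is $O(\delta)$. With two nonzero biases in each term, this proportion is exponentially small.
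\end{abstract}

\section{Introduction}

Neural networks are now a common tool for solving partial differential equations in high dimensions. Among the available architectures, tensor neural networks (TNNs) \cite{wang2024tensor, vemuri2025functional} write the solution as a sum of products of univariate networks, which keeps the cost of representation and integration moderate. Their accuracy on multi-scale problems is limited by the Frequency Principle (F-Principle), or spectral bias \cite{rahaman2019spectral, xu2018understanding, xu2020frequency}: gradient-based training fits slow oscillations before fast ones. A survey is given in \cite{xu2022overview}, and formulations for other classes of models appear in \cite{luo2021theory, wang2026general}.

One explanation of this behavior compares the gradients contributed by two frequencies. Xu \cite{xu2018understanding} introduced the comparison for shallow tanh networks in one variable and showed that the lower frequency dominates for most small weights. Xu, Zhang, Luo, Xiao and Ma \cite{xu2020frequency} obtained an exponentially small bound on the exceptional set, again in one variable. Huang, Qiu and You \cite[Section~2.3]{huang2025frequency} extended Xu's theorem to TNNs and shortened its proof. They argue in dimension two and state the result in dimension $d$. Theirs is the closest work to ours, and the simplest earlier proof that we know.

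The argument of \cite{huang2025frequency} first derives an amplitude--phase formula for each type of parameter and estimates the quotients of the amplitudes. It then uses a lemma on the function $\exp(C_1/|w|)\cos(C_2/w+C_3)$, proved by locating the zeros of the cosine, removing an exponentially shrinking interval around each, and summing a series. In that lemma $C_3$ is a constant. In the application it contains the phase of the spectral error, which depends on the weights, so a further step is needed.

This work replaces the separate formulas by one complex identity, in which the singular factor does not depend on the frequency and cancels. After a common normalization, the high-frequency gradient tends to zero, and the low-frequency gradient is a cosine of fixed amplitude up to a small additive error. That error absorbs the variation of the remaining phases. We then only have to show that a cosine is rarely small. This is immediate for a uniformly random phase, and a shift of the integration variable transfers it to every fixed phase. No zeros are located and no series is summed.

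The Fourier framework and the use of the exponential decay of the transform of tanh are due to \cite{xu2018understanding}, and their tensor form to \cite{huang2025frequency}. The replacement of the spectral error by its small-weight limit follows \cite{xu2020frequency}. The averaging lemma is an elementary instance of Poincar\'e's observation that a rapidly turning wheel stops at a nearly uniform angle \cite[\S 92]{poincare1912calcul}; see also \cite[Section~II.8]{feller1971introduction}. The only result we use without proof is the classical formula for the Fourier transform of tanh.

Section~\ref{setting} describes the model and computes its gradients. Section~\ref{fp} proves the theorem and its exponential refinement. Section~\ref{conclusion} closes with the scope of the results.

\section{Tensor Neural Networks in the Fourier Domain}
\label{setting}

We recall the spectral loss in section~\ref{loss}, specify the measure on the weights in section~\ref{weights}, and differentiate the loss in section~\ref{gradients}.

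\subsection{Spectral Loss}
\label{loss}

A $d$-dimensional TNN of rank $r$ with one hidden layer and tanh activation has the form
\begin{equation*}
  \Upsilon(\bm{x})=\sum_{j=1}^r a_j\prod_{i=1}^d\tanh(w_{i,j}x_i+b_{i,j}).
\end{equation*}
We call $w_{i,j}$ the weights and $b_{i,j}$ the biases. The $2d+1$ real parameters of the $j$th term are collected in $\Theta_j=\{a_j,\,w_{i,j},\,b_{i,j}: i=1,\dots,d\}$.

With the convention $\mathcal{F}[g](k)=\int g(x)\ee^{-\ii kx}\dd x$, the distribution $\mathcal{F}[\tanh]$ equals $-\ii\pi/\sinh(\pi k/2)$ away from $k=0$. Hence, for nonzero weights and $\bk\in(0,\infty)^d$, the spectral error $D=\mathcal{F}[\Upsilon]-\mathcal{F}[f]$ against a target $f$ is
\begin{equation}
  \label{eq:D}
  D(\bk)=\sum_{j=1}^r a_j\Phi_j(\bk)-\mathcal{F}[f](\bk),
  \qquad
  \Phi_j(\bk)=\kappa\prod_{i=1}^d
  \frac{\exp(\ii k_ib_{i,j}/w_{i,j})}{|w_{i,j}|\sinh\bigl(\pi k_i/(2w_{i,j})\bigr)},
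\end{equation}
where $\kappa=(-\ii\pi)^d$. We only use that $\kappa\neq0$, so the normalizing constant of the transform is irrelevant. The loss at frequency $\bk$ is $L(\bk)=|D(\bk)|^2$. We compare two fixed frequencies $\bk^1$ and $\bk^2$, and the target enters only through the two complex numbers $\mathcal{F}[f](\bk^1)$ and $\mathcal{F}[f](\bk^2)$.

\subsection{Small Weights}
\label{weights}

We write relative Lebesgue measure as probability. Fix all $a_j$ and $b_{i,j}$, the signs of the weights, and a nonempty set $J\subset\{1,\dots,r\}$. For each $j\in J$, let
\begin{equation*}
  \bm{w}_j=(|w_{1,j}|,\dots,|w_{d,j}|)\quad\text{be uniformly distributed on }(0,\delta]^d.
\end{equation*}
The joint law of these vectors is arbitrary. The main case is $J=\{1,\dots,r\}$. Terms outside $J$, if any, keep fixed nonzero weights. All $O(\cdot)$ estimates refer to $\delta\to0^+$. Their constants may depend on the fixed data, but not on $\delta$ or on the random weights.

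Since tanh is odd, changing the signs of $a_j$, $w_{i,j}$ and $b_{i,j}$ together, for one pair $(i,j)$, preserves $D$ and the modulus of every partial derivative of $L$. We may therefore take all weights to be positive.

\subsection{Gradients of the Spectral Loss}
\label{gradients}

Let $\theta\in\Theta_j$. Logarithmic differentiation of $\Phi_j$ in \eqref{eq:D} gives $\partial_\theta D(\bk)=s_\theta\lambda_\theta(\bk)\Phi_j(\bk)$, where
\begin{equation*}
  \renewcommand{\arraystretch}{1.7}
  \begin{array}{c|ccc}
    \theta & a_j & b_{i,j} & w_{i,j}\\ \hline
    s_\theta & 1 & a_j/w_{i,j} & a_j/w_{i,j}^2\\
    \lambda_\theta(\bk) & 1 & \ii k_i &
      \frac{\pi k_i}{2}\coth\bigl(\frac{\pi k_i}{2w_{i,j}}\bigr)-w_{i,j}-\ii k_ib_{i,j}\\
    \lambda^0_\theta(\bk) & 1 & \ii k_i & \frac{\pi k_i}{2}-\ii k_ib_{i,j}
  \end{array}
\end{equation*}
Consequently,
\begin{equation}
  \label{eq:grad}
  \partial_\theta L(\bk)=2s_\theta\operatorname{Re}\Bigl(\overline{D(\bk)}\,\lambda_\theta(\bk)\,\Phi_j(\bk)\Bigr).
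\end{equation}
The factor $s_\theta$ is the same at all frequencies. The last row of the table defines nonzero numbers $\lambda_\theta^0(\bk)$ that do not depend on the weights. Since $0<\coth u-1\le 1/u$ for $u>0$, we have
\begin{equation}
  \label{eq:lambda}
  |\lambda_\theta(\bk)-\lambda^0_\theta(\bk)|\le\delta
  \qquad\text{for } j\in J,\ \theta\in\Theta_j.
\end{equation}

\section{Frequency Principle of Tensor Neural Networks}
\label{fp}

Section~\ref{main} proves the theorem in every dimension. Section~\ref{exponential} draws a sharper bound from the same proof.

\subsection{Dominance of the Lower Frequency}
\label{main}

The following lemma is the only measure estimate that we need.

\begin{lemma}
\label{lem}
Let $\alpha,\beta\in\mathbb{R}$ and $\varepsilon>0$. If $w$ is uniform on $(0,\delta]$ and $0<\delta\le|\beta|/(2\pi)$, then
\begin{equation*}
  \mathbb{P}\bigl(|\cos(\beta/w+\alpha)|\le\varepsilon\bigr)\le2\varepsilon.
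\end{equation*}
\end{lemma}

\begin{proof}
We may assume $\varepsilon\le1$ and, as the cosine is even, $\beta>0$. Then $\beta/w$ has density $T/t^2$ on $[T,\infty)$, where $T=\beta/\delta\ge2\pi$. Let $\chi$ be the indicator function of $\{t:|\cos(t+\alpha)|\le\varepsilon\}$. For every $h\in[0,\pi]$, the probability equals
\begin{equation*}
  \int_{T-h}^\infty\chi(t+h)\frac{T}{(t+h)^2}\dd t
  \le\int_{T/2}^\infty\chi(t+h)\frac{T}{t^2}\dd t.
\end{equation*}
Now average over $h\in[0,\pi]$. For each $t$, the mean of $\chi(t+h)$ is $\frac2\pi\arcsin\varepsilon\le\varepsilon$, and $\int_{T/2}^\infty Tt^{-2}\dd t=2$.
\end{proof}

\begin{theorem}
\label{thm}
In the setting of section~\ref{weights}, let $d\ge1$ and $k_i^2>k_i^1>0$ for $i=1,\dots,d$. Suppose that each term $j\in J$ has a nonzero bias, and that $|D(\bk^1)|>c_1$ for a constant $c_1>0$ when $\delta$ is small. Then, with probability $1-O(\delta)$,
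\begin{equation}
  \label{eq:main}
  \bigl|\partial_\theta L(\bk^1)\bigr|\ge\bigl|\partial_\theta L(\bk^2)\bigr|
  \qquad\text{for all } j\in J,\ \theta\in\Theta_j,
\end{equation}
with strict inequality unless $a_j=0$ and $\theta$ is a weight or a bias. In that case both sides vanish.
\end{theorem}

\begin{proof}
For $0<u\le v$ we have $\sinh u\ge\frac u2\ee^{u/2}$ and $\sinh u/\sinh v\le\ee^{u-v}$. By \eqref{eq:D}, there is therefore a constant $c>0$ such that, for $j\in J$,
\begin{equation}
  \label{eq:decay}
  \Phi_j(\bk^1)=O(\ee^{-c/\delta}),
  \qquad
  |\Phi_j(\bk^2)|\le\ee^{-c/\delta}|\Phi_j(\bk^1)|.
\end{equation}
The other summands of $D$ are fixed. Hence $D(\bk^2)=O(1)$ and $D(\bk^1)=D^0+O(\ee^{-c/\delta})$ for a constant $D^0$. Letting $\delta\to0^+$ shows that $|D^0|\ge c_1$.

Fix $j\in J$ and $\theta\in\Theta_j$. The exceptional case of the theorem is the case $s_\theta=0$, in which both gradients vanish. Otherwise, divide \eqref{eq:grad} by $N=2|s_\theta\Phi_j(\bk^1)|>0$. From \eqref{eq:lambda} and \eqref{eq:decay} we obtain
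\begin{equation}
  \label{eq:compare}
  \frac{|\partial_\theta L(\bk^1)|}{N}=\bigl|\operatorname{Re}(z\ee^{\ii\varphi})\bigr|+O(\delta),
  \qquad
  \frac{|\partial_\theta L(\bk^2)|}{N}=O(\ee^{-c/\delta}),
\end{equation}
where
\begin{equation*}
  z=\overline{D^0}\,\lambda_\theta^0(\bk^1)\,\frac{\kappa}{|\kappa|},
  \qquad
  \varphi=\sum_{i=1}^d\frac{k_i^1b_{i,j}}{w_{i,j}}.
\end{equation*}
Since $z$ is a nonzero constant, the strict inequality can fail only if $|\cos(\varphi+\arg z)|\le C\delta$, where $C$ is a constant. This event involves $\bm{w}_j$ alone. Choose $m$ with $b_{m,j}\ne0$ and condition on the coordinates of $\bm{w}_j$ other than $w_{m,j}$. For small $\delta$, Lemma~\ref{lem} with $\beta=k_m^1b_{m,j}$ bounds the conditional probability, and hence the probability, by $2C\delta$. A union bound over the $(2d+1)|J|$ parameters finishes the proof.
\end{proof}

Letting $\delta\to0^+$ in Theorem~\ref{thm} gives both theorems of \cite[Section~2.3]{huang2025frequency}: the two-dimensional one, stated with $\ge$, and the $d$-dimensional one, stated with $>$. The latter tacitly requires $a_j\neq0$, since otherwise some of the gradients are identically zero. The hypothesis $|D(\bk^2)|<c_2$ made there is not needed, and one nonzero bias in each term replaces the assumption that all biases are nonzero.

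\begin{remark}
The statements in \cite{huang2025frequency} measure a set of vectors $\bm{w}_j$ in $(0,\delta]^d$ while also quantifying over $j$. This can be read in three ways, and Theorem~\ref{thm} covers each of them:
\begin{itemize}
  \item All terms share one vector in $(0,\delta]^d$. Take $J=\{1,\dots,r\}$ and $\bm{w}_1=\dots=\bm{w}_r$.
  \item All weights vary freely in $(0,\delta]^{rd}$. Take $J=\{1,\dots,r\}$ and independent $\bm{w}_j$.
  \item Each term is examined in turn, with the others fixed. Take $J=\{j\}$.
\end{itemize}
Only the moduli of the weights are measured. As there are finitely many sign patterns, the conclusion also holds for all signs of the small weights simultaneously.
\end{remark}

\subsection{An Exponential Bound from the Tensor Structure}
\label{exponential}

The only error in \eqref{eq:compare} that is not exponentially small comes from replacing $\lambda_\theta$ by $\lambda_\theta^0$. In a tensor product we can avoid this replacement, by differentiating in one factor and averaging in another. This gives a counterpart for TNNs of the one-dimensional bound in \cite{xu2020frequency}. It applies under the hypotheses of \cite{huang2025frequency} whenever $d\ge2$.

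\begin{theorem}
\label{thm:exp}
In addition to the assumptions of Theorem~\ref{thm}, suppose that each term $j\in J$ has at least two nonzero biases. Let $c$ be as in \eqref{eq:decay}. Then, with probability $1-O(\ee^{-c/(2\delta)})$,
\begin{equation*}
  \bigl|\partial_\theta L(\bk^1)\bigr|\ge\ee^{c/(2\delta)}\bigl|\partial_\theta L(\bk^2)\bigr|
  \qquad\text{for all } j\in J,\ \theta\in\Theta_j.
\end{equation*}
\end{theorem}

\begin{proof}
Fix $j\in J$ and $\theta\in\Theta_j$. As before, we may assume $s_\theta\neq0$. Define $z$ with $\lambda_\theta(\bk^1)$ in place of $\lambda_\theta^0(\bk^1)$. The error $O(\delta)$ in \eqref{eq:compare} then becomes $O(\ee^{-c/\delta})$, and by \eqref{eq:lambda} the number $|z|$ is bounded away from zero for small $\delta$. The inequality can thus fail only if $|\cos(\varphi+\arg z)|\le C\ee^{-c/(2\delta)}$, where $C$ is a constant.

Choose $m$ such that $b_{m,j}\neq0$ and $\theta$ is not the parameter $w_{m,j}$. By the table in section~\ref{gradients}, $z$ is constant once we condition on the coordinates of $\bm{w}_j$ other than $w_{m,j}$. Lemma~\ref{lem} and the union bound give the result.
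\end{proof}

\section{Conclusion}
\label{conclusion}

We have proved the F-Principle theorem of Huang, Qiu and You in every dimension from one gradient identity and one averaging estimate. The proof also bounds the proportion of exceptional weights, by $O(\delta)$ in general and by an exponentially small quantity when each term has two nonzero biases.

Like the original theorem, these results compare gradients at small weights in a network with one hidden layer, and they do not follow a training trajectory. For deeper sub-networks the explicit formula \eqref{eq:D} is not available, and a substitute for the identity \eqref{eq:grad} would be needed.

\end{document}
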